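# Metric Regularity and the Pointwise Quasi-Newton Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-Newton methods that update a separate small matrix at every time, as sequential quadratic programming does in optimal control. For a control problem with closed convex control constraints and Lipschitz second derivatives, we prove that metric regularity of the optimality system implies local R-superlinear convergence in the supremum norm. The error after $k$ steps is $O((q/\sqrt{\ln k})^k)$ with $q<1$. The initial matrix error must be small but need not be compact. The result covers the Broyden and PSB updates, and also BFGS if the approximated Hessian is uniformly positive definite. The steps must pass a residual test, which can always be met and which the locally unique steps pass under strong regularity. The order of the bound is attained by Broyden's update in a convex problem with a time-dependent control set. For autonomous problems with a continuous reference control, the bound holds for all sufficiently fine Euler discretizations, with constants independent of the mesh. For damped updates we also prove a Lyusternik-Graves theorem on the Lipschitz stability of the sequences.

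**Key Words.** Quasi-Newton method, generalized equation, metric regularity, Lyusternik-Graves theorem, optimal control, mesh independence.

**AMS Subject Classification.** 49J53, 49K40, 49M15, 65J15, 90C53.

## 1 Introduction

The superlinear convergence of secant methods, established by Broyden, Dennis and Moré [4], rests on a counting argument. A step along which the current matrix models the Jacobian poorly lowers the Frobenius norm of the matrix error by a definite amount, so few steps can be poor. This leads to error bounds of the form $(C/\sqrt k)^k$, where $C$ in general grows with the dimension [15], [20]. In infinite dimensions the convergence may be only linear [21], and the superlinear theory assumes that the initial operator error is compact [12]. For generalized equations in Hilbert spaces, Broyden's method was analyzed under metric regularity in [1], where superlinear convergence requires a Hilbert-Schmidt initial error.

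In optimal control such assumptions are restrictive. The second derivative of the Hamiltonian with respect to the control acts by multiplication, and a nonzero multiplication operator on a Lebesgue space over an interval is not compact. The usual remedy is to update a small matrix separately at each time. On a fixed mesh this is the block update of Bock and Plitt [3], a relative of the partitioned updates of Griewank and Toint [14]. With $N$ blocks, the counting argument gives $(C\sqrt{N/k})^k$, which says nothing until $k$ is of order $N$. In function space, pointwise updates for unconstrained control were studied by Kelley and Sachs [16], see also [17]. They obtained superlinear convergence in a pointwise sense, weaker than superlinear convergence in norm. To our knowledge, no superlinear bound in the supremum norm, and none uniform in the mesh, has been available.

Our starting point is the paper [2] of Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov. It shows that metric regularity governs both the convergence and the stability of Newton sequences, applies this to discretized control, and suggests treating other methods in the same way. We do so for the pointwise quasi-Newton method.

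The main result, Theorem 3.4 combined with Theorem 5.1, is the local estimate

$$\|x_k-x_\infty\|_{L^\infty}\le 4\Big(\frac{q}{\sqrt{\ln k}}\Big)^k\|x_1-x_0\|_{L^\infty},\qquad k\ge2. \tag{1}$$

It holds near any extremal at which the optimality mapping is metrically regular, under the smoothness assumptions and with the updates named in the abstract. Strict complementarity and polyhedrality of the control set are not needed. For general convex sets, metric regularity does not imply local uniqueness [18], so the steps are selected by a residual test. Under strong regularity, for instance under the coercivity condition of [7], the locally unique steps pass this test.

Section 2 shows that, for the operators arising in control, regularity in $L^\infty$ improves to a pointwise estimate. Section 3 derives (1) from that estimate. Section 4 contains a Lyusternik-Graves theorem for damped updates and shows that it fails without damping. Section 5 treats the control problem, its Euler discretization and the sharpness of (1).

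Several ideas are borrowed. The matrix potentials come from [4] and [5], and explicit rates are drawn from such potentials in [15], [20]. Testing on small sets of times is familiar from necessary conditions for stability, as in [8]. The transfer of metric regularity between continuous and discrete problems was studied in [11]. Section 4 uses the gluing of sequences from [2]. It also weights the variation of the matrices by the step length, an idea related to the analysis of derivatives of secant iterations in [13].

We now fix the notation. Throughout, $(T,\mu)$ is a probability space and $X=L^\infty(T;\mathbb R^d)$. We write $|\cdot|$ for Euclidean and spectral norms, $\|\cdot\|$ for the essential supremum norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\mathbb B_a(x)$ for a closed ball. Inequalities between functions hold almost everywhere, and $0/0=0$. For $s\in X$ define the function

$$[s](t)=|s(t)|+\|s\|_1 .$$

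It satisfies the triangle inequality, and for constants $c\ge0$,

$$\|s\|\le\|[s]\|\le2\|s\|,\qquad |r|\le c|s|\Rightarrow[r]\le c[s],\qquad |r|\le c[s]\Rightarrow [r]\le3c[s]. \tag{2}$$

**Definition 1.1** (metric regularity). *Let $G:X\rightrightarrows X$ and $0\in G(\bar x)$. Then $G$ is metrically regular at $\bar x$ for $0$, with constants $\kappa\ge1$ and $a>0$, if whenever*

$$y\in G(x),\qquad x\in\mathbb B_a(\bar x),\qquad y,y'\in\mathbb B_a(0), \tag{3}$$

*there is $x'\in G^{-1}(y')$ with $\|x'-x\|\le\kappa\|y'-y\|$. It is strongly regular if, in addition, $G^{-1}(y)\cap\mathbb B_a(\bar x)$ has at most one point for $\|y\|\le a$.*

This is the Aubin property of $G^{-1}$, which is equivalent to the usual definition [9, Section 3E].

**Definition 1.2** (pointwise regularity). *The mapping $G$ is pointwise regular at $\bar x$ for $0$, with constants $\kappa\ge1$ and $a>0$, if under (3) there is $x'\in G^{-1}(y')$ with $[x'-x]\le\kappa[y'-y]$.*

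When $T$ is finite, the two properties are equivalent. By *the strong case* we mean that a pointwise regular mapping also has the uniqueness property in Definition 1.1, with the same $a$.

## 2 Pointwise Lyusternik-Graves theorems

Pointwise regularity is stable under small multiplication operators.

**Theorem 2.1** (pointwise Lyusternik-Graves). *Let $G$ have closed graph and be pointwise regular at $\bar x$ for $0$ with constants $\kappa,a$. Put $b=a/(5\kappa)$ and*

$$\tilde G(x)=G(x)+E(x-\bar x)+\bar y,$$

*where $E$ is a matrix function with $\|E\|\le1/(2\kappa)$, and $\|\bar y\|\le b$. If $y\in\tilde G(x)$, $x\in\mathbb B_b(\bar x)$ and $\|y\|\le b$, then $\tilde G$ has a zero $x'$ with $[x'-x]\le2\kappa[y]$. In the strong case, $\tilde G$ has at most one zero in $\mathbb B_b(\bar x)$.*

**Proof.** Set $x^0=x$ and $y^0=y-E(x-\bar x)-\bar y\in G(x^0)$. Given $x^j$, put $y^{j+1}=-E(x^j-\bar x)-\bar y$ and choose $x^{j+1}\in G^{-1}(y^{j+1})$ with

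$$[x^{j+1}-x^j]\le\kappa[y^{j+1}-y^j]\le\kappa2^{-j}[y].$$

Inductively, $\|x^j-\bar x\|\le b+4\kappa b\le a$ and $\|y^j\|\le4b\le a$, so the choice is always possible. The sequence converges in $X$, and its limit is the required zero because the graph is closed.

In the strong case, let $x,x'\in\mathbb B_b(\bar x)$ be zeros. Pointwise regularity gives $x''\in G^{-1}(-E(x'-\bar x)-\bar y)$ with $[x''-x]\le\frac12[x'-x]$. Since $x''\in\mathbb B_a(\bar x)$, we have $x''=x'$. Hence $x'=x$. $\square$

Next consider an operator

$$\Phi(w)(t)=\phi(t,w(t))+(\mathcal Kw)(t). \tag{4}$$

Here $\phi:T\times\mathbb R^d\to\mathbb R^d$ is measurable in $t$ and Lipschitz in $w$ uniformly in $t$, and $\phi(\cdot,0)\in X$. The integral operator $\mathcal K$ has a kernel bounded by $L\ge1$. Given $\bar w\in X$, we compare two properties with constants $\kappa_0\ge1$ and $a_0>0$.

**(C)** For all $w\in\mathbb B_{a_0}(\bar w)$ and $v\in\mathbb B_{a_0}(0)$ there is $s\in X$ with $\Phi(w+s)=\Phi(w)+v$ and $\|s\|\le\kappa_0\|v\|$.

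**(P)** For almost every $t$ and all $w,v\in\mathbb R^d$ with $|w-\bar w(t)|\le a_0$ and $|v|\le a_0$, there is $s\in\mathbb R^d$ with $\phi(t,w+s)=\phi(t,w)+v$ and $|s|\le\kappa_0|v|$.

**Theorem 2.2** (localization in time). *Let $T=[0,1]$ with Lebesgue measure, and let the transposed integral operator $\mathcal K^{\mathsf T}$ be compact in $L^1$. If (C) holds with constants $\kappa_0,a_0$, then (P) holds with constants $2\kappa_0$ and $a_0/(4\kappa_0)$.*

**Proof.** *Step 1: a dual estimate.* Let $w\in\mathbb B_{a_0}(\bar w)$. Suppose that integrable functions $\nu,\xi$ and $\epsilon\ge0$ satisfy, for almost every $t$,

$$\langle\nu(t),\phi(t,w(t)+s)-\phi(t,w(t))\rangle\ge\langle\xi(t),s\rangle-\epsilon(t)|s|-o(|s|)\quad\text{as }s\to0. \tag{5}$$

We claim that

$$\|\nu\|_1\le\kappa_0\big(\|\xi+\mathcal K^{\mathsf T}\nu\|_1+\|\epsilon\|_1\big). \tag{6}$$

For a sequence $\tau\downarrow0$, apply (C) with $v=-\tau\nu/|\nu|$. This gives $s_\tau$ with $\|s_\tau\|\le\kappa_0\tau$. Put

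$$R_\tau=\big(\langle\xi,s_\tau\rangle-\epsilon|s_\tau|-\langle\nu,\phi(\cdot,w+s_\tau)-\phi(\cdot,w)\rangle\big)_+ .$$

Then $R_\tau/\tau\to0$ almost everywhere, and $R_\tau/\tau$ is bounded by a fixed multiple of $|\xi|+|\nu|$. Multiplying the equation in (C) by $\nu$ and integrating, we get

$$-\tau\|\nu\|_1\ge-\kappa_0\tau\big(\|\xi+\mathcal K^{\mathsf T}\nu\|_1+\|\epsilon\|_1\big)-\int R_\tau .$$

Dominated convergence yields (6).

*Step 2: an invertible linearization.* By the theorems of Rademacher and Fubini, there is a constant vector $c$ with $|c|\le a_0$ such that $\phi(t,\cdot)$ is differentiable at $\bar w(t)+c$ for almost every $t$. Let $M(t)$ be the transposed derivative. By (6),

$$\|\nu\|_1\le\kappa_0\|M\nu+\mathcal K^{\mathsf T}\nu\|_1\quad\text{for all }\nu\in L^1. \tag{7}$$

Fix a vector $e$ and a measurable set $\Theta$, and let $\nu_j$ be $1_\Theta e$ multiplied by the $j$th Rademacher function. Then $\nu_j\to0$ weakly, so $\|\mathcal K^{\mathsf T}\nu_j\|_1\to0$. Thus (7) gives

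$$\mu(\Theta)|e|\le\kappa_0\int_\Theta|M(t)e|\,dt.$$

Using a countable dense set of vectors $e$, we find that $M(t)$ is invertible with $|M(t)^{-1}|\le\kappa_0$ almost everywhere. By (7) and the Fredholm alternative, $M+\mathcal K^{\mathsf T}$ is invertible in $L^1$, and its inverse has norm at most $\kappa_0$.

*Step 3: exclusion of bad points.* Let $\Omega$ be the set of $(t,w,y)$ such that $|w-\bar w(t)|\le a_0$, $y\ne\phi(t,w)$ and

$$|\phi(t,w+s)-y|\ge|\phi(t,w)-y|-\frac{|s|}{2\kappa_0}\quad\text{for all }s\in\mathbb R^d. \tag{8}$$

Rational $s$ suffice in (8), so $\Omega$ is product measurable. Suppose that its projection on $T$ is not null. The projection and selection theorems [6, Theorems III.22 and III.23] give a measurable selection $(w(t),y(t))$ on a set $\Theta$ with $0<\mu(\Theta)<1/(2\kappa_0L)$. Extend $w$ by $\bar w+c$ outside $\Theta$, and put

$$\nu_1=1_\Theta\,\frac{\phi(\cdot,w)-y}{|\phi(\cdot,w)-y|}.$$

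The operator $1_\Theta\mathcal K^{\mathsf T}$ has norm at most $L\mu(\Theta)$ in $L^1$. By Step 2 we can therefore solve

$$M\nu_2+1_{T\setminus\Theta}\mathcal K^{\mathsf T}\nu_2=-1_{T\setminus\Theta}\mathcal K^{\mathsf T}\nu_1 ,$$

and $\nu_2=0$ on $\Theta$. Take $\nu=\nu_1+\nu_2$, $\xi=M\nu_2$ and $\epsilon=1_\Theta/(2\kappa_0)$. Then (5) holds outside $\Theta$ by differentiability. It holds on $\Theta$ by (8) and the smoothness of the Euclidean norm away from zero. Since $\xi+\mathcal K^{\mathsf T}\nu=1_\Theta\mathcal K^{\mathsf T}\nu$ and $\|\nu\|_1\ge\mu(\Theta)$, estimate (6) gives

$$\|\nu\|_1\le\kappa_0L\mu(\Theta)\|\nu\|_1+\tfrac12\mu(\Theta)<\|\nu\|_1,$$

a contradiction.

*Step 4: conclusion.* Let $t$ lie outside the projection of $\Omega$, and let $|w-\bar w(t)|$ and $|v|$ be at most $a_0/(4\kappa_0)$. Put $y=\phi(t,w)+v$, and let $w'$ minimize

$$|\phi(t,\cdot)-y|+\frac{|\cdot-w|}{2\kappa_0}$$

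over $\mathbb R^d$. Then $|w'-w|\le2\kappa_0|v|$, so $|w'-\bar w(t)|\le a_0$, and (8) holds at $w'$. Since $(t,w',y)\notin\Omega$, we have $\phi(t,w')=y$. $\square$

**Lemma 2.3.** *Let $T$ be $[0,1]$ or a finite set, and let (C) and (P) hold with common constants $\kappa_0,a_0$. If $\|w-\bar w\|$ and $\|v\|$ are at most $a_0/(2L\kappa_0)$, there is $s\in X$ with*

$$\Phi(w+s)=\Phi(w)+v,\qquad |s|\le L\kappa_0^2\,[v].$$

**Proof.** By (P) and measurable selection, there is $s^1$ with $\phi(\cdot,w+s^1)=\phi(\cdot,w)+v$ and $|s^1|\le\kappa_0|v|$. Then

$$\Phi(w+s^1)=\Phi(w)+v+\mathcal Ks^1,\qquad\|\mathcal Ks^1\|\le L\kappa_0\|v\|_1.$$

By (C) at $w+s^1$, a correction $s^2$ with $\|s^2\|\le L\kappa_0^2\|v\|_1$ removes the last term. Take $s=s^1+s^2$. $\square$

## 3 The quasi-Newton method under pointwise regularity

We consider the generalized equation

$$f(p,x)+F(x)\ni0,\qquad f(p,x)(t)=f_p(t,x(t)), \tag{9}$$

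where $p$ belongs to a normed space.

**Standing assumptions.** *The point $\bar x\in X$ solves (9) for $\bar p$, and $F:X\rightrightarrows X$ has closed graph. The function $f_p(t,x)$ is measurable in $t$ and differentiable in $x$. For $\|p-\bar p\|\le a$ and $|x-\bar x(t)|\le a$, both $f_p$ and $D_xf_p$ are bounded by $L\ge1$ and $L$-Lipschitz in each of $p$ and $x$, for almost every $t$. With $A(t)=D_xf_{\bar p}(t,\bar x(t))$, the mapping*

$$G(x)=f(\bar p,\bar x)+A(x-\bar x)+F(x) \tag{10}$$

*is pointwise regular at $\bar x$ for $0$ with constants $\kappa,a$.*

Split the coordinates as $x=(z,\lambda)\in\mathbb R^l\times\mathbb R^{d-l}$, where $l=d$ is allowed, and split $f=(f^1,f^2)$ accordingly. The block $D_zf^1$ is to be approximated. Its value at $(\bar p,\bar x)$ is denoted by $\bar W$.

For a triple $\pi=(p,v,W)$, let $B_\pi$ be $D_xf(p,v)$ with this block replaced by the matrix function $W$, and put

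$$G_\pi(x)=f(p,v)+B_\pi(x-v)+F(x).$$

Triples carry the maximum norm, and $\bar\pi=(\bar p,\bar x,\bar W)$. Given $\pi_k=(p,x_k,W_k)$, the method finds $x_{k+1}$ with

$$G_{\pi_k}(x_{k+1})\ni0. \tag{11}$$

Write $B_k=B_{\pi_k}$, $s_k=x_{k+1}-x_k$, $\sigma_k=z_{k+1}-z_k$ and

$$J_k=\int_0^1D_zf^1(p,z_k+\tau\sigma_k,\lambda_{k+1})\,d\tau .$$

The matrices are updated at each $t$ by

$$W_{k+1}=W_k+\vartheta_k\,\Delta(W_k,J_k,\sigma_k),\qquad \frac{|\sigma_k|^2}{[s_k]^2}\le\vartheta_k\le1, \tag{12}$$

where the measurable functions $\vartheta_k$ follow any fixed rule. We call $\vartheta_k=1$ the *classical* update and $\vartheta_k=|\sigma_k|^2/[s_k]^2$ the *damped* update. The increment $\Delta$ is zero if $\sigma=0$. Otherwise, with $\rho=(J-W)\sigma$, it is one of

$$\begin{aligned}
&\text{Broyden:}&&\frac{\rho\sigma^{\mathsf T}}{|\sigma|^2},\\
&\text{PSB:}&&\frac{\rho\sigma^{\mathsf T}+\sigma\rho^{\mathsf T}}{|\sigma|^2}-\frac{(\rho^{\mathsf T}\sigma)\,\sigma\sigma^{\mathsf T}}{|\sigma|^4},\\
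&\text{BFGS:}&&\frac{J\sigma(J\sigma)^{\mathsf T}}{\sigma^{\mathsf T}J\sigma}-\frac{W\sigma(W\sigma)^{\mathsf T}}{\sigma^{\mathsf T}W\sigma}.
\end{aligned}$$

These formulas use $J_k$ only through the difference

$$J_k\sigma_k=f^1(p,z_{k+1},\lambda_{k+1})-f^1(p,z_k,\lambda_{k+1}).$$

*For PSB and BFGS we assume that $D_zf^1$ and $W_0$ are symmetric. For BFGS we also assume $\bar W\ge L^{-1}I$.*

By (11), the vector

$$r_k=f(p,x_{k+1})-f(p,x_k)-B_ks_k$$

belongs to $f(p,x_{k+1})+F(x_{k+1})$, so it is a residual at $x_{k+1}$. Fix $K\ge2\kappa$. A finite or infinite sequence generated by (11) and (12) is *admissible* if its consecutive steps pass the test

$$[s_{k+1}]\le K[r_k]. \tag{13}$$

In this section and the next, $C$ and $c$ denote positive constants depending only on $d,L,\kappa,a,K$. In particular, they do not depend on $(T,\mu)$.

The mapping $G_\pi$ has the form in Theorem 2.1, with

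$$E=B_\pi-A,\qquad \bar y=f(p,v)-f(\bar p,\bar x)-B_\pi(v-\bar x)\in G_\pi(\bar x).$$

Both have norm at most $C\|\pi-\bar\pi\|$. Hence there is $\beta\in(0,a/(5\kappa)]$, depending only on $L,\kappa,a$, such that

$$\text{Theorem 2.1 applies to }G_\pi\text{ whenever }\|\pi-\bar\pi\|\le\beta. \tag{14}$$

We next record the needed properties of the updates. For Broyden, let $\mathcal M$ be the set of matrices of norm at most $2L$. For PSB, take the symmetric ones among them. For BFGS, take the symmetric matrices with spectrum in $[1/(2L),2L]$.

**Lemma 3.1.** *There is a function $D$ such that, for $W,J,J'\in\mathcal M$, $\sigma\ne0$ and $\vartheta\in[0,1]$:*

*(i) $c|W-J|^2\le D(W,J)\le C|W-J|^2$ and $|D(W,J)-D(W,J')|\le C|J-J'|$;*

*(ii) $D(W+\vartheta\Delta,J)\le D(W,J)-c\,\vartheta\,|(W-J)\sigma|^2/|\sigma|^2$;*

*(iii) $|\Delta|\le C|W-J|$, and $\Psi(W,J,e)=|e|^2\Delta(W,J,e)$ is $C$-Lipschitz on $\mathcal M\times\mathcal M\times\{|e|\le1\}$.*

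**Proof.** For Broyden and PSB, let $D$ be the squared Frobenius norm of $W-J$. For BFGS, let

$$D(W,J)=\operatorname{tr}(J^{-1}W)-\ln\det(J^{-1}W)-l.$$

In the latter case, $D$ is the sum of $\gamma_i-1-\ln\gamma_i$ over the eigenvalues $\gamma_i$ of $\tilde W=J^{-1/2}WJ^{-1/2}$. These lie in a fixed compact subset of $(0,\infty)$. Together with the smoothness of $D$, this gives (i) in all cases.

Since $D$ is convex in $W$, it suffices to check (ii) for $\vartheta=1$. With $e=\sigma/|\sigma|$, the new error $W+\Delta-J$ is $(W-J)(I-ee^{\mathsf T})$ for Broyden and $(I-ee^{\mathsf T})(W-J)(I-ee^{\mathsf T})$ for PSB. In both cases $D$ drops by at least $|(W-J)e|^2$.

For BFGS, put $e=J^{1/2}\sigma/|J^{1/2}\sigma|$ and $\gamma=e^{\mathsf T}\tilde We$. The update preserves positive definiteness, adds $1-|\tilde We|^2/\gamma$ to the trace of $\tilde W$, and divides its determinant by $\gamma$. Thus $D$ drops by

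$$\frac{|\tilde We-\gamma e|^2}{\gamma}+\gamma-1-\ln\gamma\ \ge\ c|\tilde We-e|^2.$$

As $\tilde We-e=J^{-1/2}(W-J)\sigma/|J^{1/2}\sigma|$, this proves (ii).

Finally, $\Delta$ is smooth for $\sigma\ne0$, homogeneous of degree zero in $\sigma$, and zero for $W=J$. Since $\mathcal M$ is compact and convex, (iii) follows. $\square$

**Lemma 3.2.** *There is $\alpha_0>0$, depending only on $d,L,a$, with the following property. Let $\alpha\le\alpha_0$ and $\|\pi_0-\bar\pi\|\le\alpha$, and let $x_1,\dots,x_{k+1}$ be any points with $\sum_{j\le k}\|s_j\|\le\alpha$. Then the matrices in (12) are well defined and belong to $\mathcal M$, and*

$$\max_{j\le k+1}\|W_j-\bar W\|\le C\sqrt\alpha,\qquad \sum_{j\le k}\frac{|r_j|^2}{[s_j]^2}\le C\alpha .$$

**Proof.** We argue at a fixed $t$. We have

$$|J_j-\bar W|\le3L\alpha,\qquad |J_{j+1}-J_j|\le L(\|s_j\|+\|s_{j+1}\|).$$

In particular, $J_j\in\mathcal M$ for small $\alpha$. If $W_0,\dots,W_j\in\mathcal M$, then summing Lemma 3.1(ii) and using (i) gives

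$$D(W_{j+1},J_j)+c\sum_{i\le j}\frac{|(W_i-J_i)\sigma_i|^2}{[s_i]^2}\le D(W_0,J_0)+C\sum_{i<j}|J_{i+1}-J_i|\le C\alpha. \tag{15}$$

If also $W_{j+1}\in\mathcal M$, it follows that $|W_{j+1}-\bar W|\le C\sqrt\alpha$, with $C$ independent of $j$. On the other hand, by Lemma 3.1(iii), this bound for $W_j$ ensures $W_{j+1}\in\mathcal M$ when $\alpha$ is small. Induction proves the first estimate. The second follows from (15) and

$$|r_j|\le|(W_j-J_j)\sigma_j|+2L|s_j|^2.\qquad\square$$

So at each time only a few steps can be poor. Different times, however, may have their poor steps at different iterations, and the lemma does not make the supremum of $|r_k|/[s_k]$ tend to zero. The next lemma overcomes this. An error that stays at one time soon uses up the poor steps available there. An error that moves to other times must pass through an integral, and it then pays for the small measure of the set it came from.

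**Lemma 3.3.** *Let $\omega_k$ and $\epsilon_k$ be nonnegative bounded measurable functions on $T$ with*

$$\sum_{k\ge0}\epsilon_k^2\le\delta^2,\qquad \omega_{k+1}\le\epsilon_k\omega_k+\int\epsilon_k\omega_k\,d\mu .$$

*Then $\|\omega_k\|\le(2\delta/\sqrt{\ln k})^k\|\omega_0\|$ for all $k\ge2$.*

**Proof.** By scaling, assume $\delta=\|\omega_0\|=1$. Each step is the sum of two positive operators: multiplication by $\epsilon_i$, and this multiplication followed by integration. Hence $\omega_k$ is bounded by a sum of $2^k$ terms.

A term with $r$ integrations divides $\{0,\dots,k-1\}$ into consecutive intervals $I_1,\dots,I_{r+1}$, of which only the last may be empty. The term equals

$$\Big(\prod_{j=1}^r\int\prod_{i\in I_j}\epsilon_i\,d\mu\Big)\prod_{i\in I_{r+1}}\epsilon_i(t). \tag{16}$$

Let $\ell_j$ be the number of elements of $I_j$, and let $e_j=\sum_{i\in I_j}\epsilon_i^2\le1$. For $\ell_j\ge1$, the inequality of arithmetic and geometric means gives

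$$\prod_{i\in I_j}\epsilon_i^2\le(e_j/\ell_j)^{\ell_j}\le\ell_j^{-\ell_j}e_j.$$

Also $\sum_j\int e_j\,d\mu\le1$. We now apply the Cauchy-Schwarz inequality, the inequality of the means once more, and the convexity of $\ell\ln\ell$. With $0^0=1$, the square of (16) is at most

$$\prod_{j=1}^r\int e_j\,d\mu\;\prod_{j=1}^{r+1}\ell_j^{-\ell_j}\le r^{-r}\Big(\frac{r+1}{k}\Big)^k .$$

Elementary maximization gives

$$\Big(\frac kr\Big)^r\le \mathrm e^{k/\mathrm e},\qquad (r+1)^kk^{-(r+1)}\le\Big(\frac{k}{\mathrm e\ln k}\Big)^k,\qquad k\le \mathrm e^{k/\mathrm e}.$$

Therefore the square of (16) is at most $\mathrm e^{2k/\mathrm e}(\mathrm e\ln k)^{-k}\le(\ln k)^{-k}$. Summing the $2^k$ terms completes the proof. $\square$

**Theorem 3.4** (superlinear convergence). *Under the standing assumptions, for every $q\in(0,\frac12]$ there is $\alpha>0$, depending only on $q,d,L,\kappa,a,K$, with the following properties.*

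*(a) If $\|\pi_0-\bar\pi\|\le\alpha/C$, the first inclusion (11) has a solution $x_1\in\mathbb B_\alpha(\bar x)$.*

*(b) Let $\|\pi_0-\bar\pi\|\le\alpha$. Every finite admissible sequence with $x_1\in\mathbb B_\alpha(\bar x)$ extends to an infinite admissible sequence. Every such infinite sequence satisfies*

$$[s_{k+1}]\le q[s_k], \tag{17}$$

*converges to a solution $x_\infty$ of (9), and obeys (1).*

*(c) In the strong case, for $\|\pi_0-\bar\pi\|\le\alpha/C$, exactly one sequence generated by (11) and (12) stays in $\mathbb B_\beta(\bar x)$. It is admissible and has the properties in (b).*

**Proof.** By (14), applied at $\bar x$, there is $x_1$ with $\|x_1-\bar x\|\le C\|\pi_0-\bar\pi\|$. This proves (a).

For (b), put $\omega_k=[s_k]$ and $\epsilon_k=K|r_k|/\omega_k$. The test (13) reads

$$\omega_{k+1}\le\epsilon_k\omega_k+\int\epsilon_k\omega_k\,d\mu. \tag{18}$$

Suppose that (17) holds for the indices below $k$. Then $\sum_{j\le k}\|s_j\|\le2\|\omega_0\|\le8\alpha$. For small $\alpha$, Lemma 3.2 yields

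$$\sum_{j\le k}\epsilon_j^2\le(q/3)^2,\qquad \|\pi_{k+1}-\bar\pi\|\le\beta,\qquad\|r_k\|\le\beta .$$

Since $r_k\in G_{\pi_{k+1}}(x_{k+1})$, (14) provides a next step with $[s_{k+1}]\le2\kappa[r_k]$, and this step is admissible. Since $\int\omega_k\,d\mu\le2\omega_k$, inequality (18) shows that every admissible next step satisfies (17). This closes the induction.

The steps are summable and $r_k\to0$, so the limit solves (9) by closedness of the graph. Lemma 3.3 with $\delta=q/3$ gives

$$\|x_k-x_\infty\|\le2\|\omega_k\|\le4\big(q/\sqrt{\ln k}\big)^k\|s_0\|.$$

For (c), take an admissible sequence given by (a) and (b). All its triples lie within $\beta$ of $\bar\pi$. By (14), each of its inclusions (11) has only one solution in $\mathbb B_\beta(\bar x)$. Uniqueness follows by induction. $\square$

## 4 A Lyusternik-Graves theorem for the quasi-Newton method

The stability theorem of [2] uses the Lipschitz dependence of the Jacobian on the iterate. Secant matrices have no such property, because they depend on the direction of a step that may be arbitrarily short. For the classical pointwise update, stability actually fails.

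**Example 4.1.** Let $T=\{1,2\}$ with equal weights, $d=l=1$, $f(x)=x$ and $F(x)=(0,-x(1))$. Then $f+F$ is linear and invertible. Take $W_0\equiv b\neq1$ close to $1$ and $x_0=(\xi,\eta)$ with $\xi\ne0$. Put $\gamma=(1-1/b)\xi$. The first step gives $x_1(1)=\gamma$ and $s_0(2)=(\gamma-\eta)/b$.

If $\eta\ne\gamma$, each of the three classical updates gives $W_1\equiv1$, and $x_2=0$. If $\eta=\gamma$, then $W_1=(1,b)$ and $x_2(2)=(1-1/b)\gamma\ne0$. So $x_2$ is a discontinuous function of $\pi_0$ in every neighborhood of $\bar\pi$.

Damping removes this defect, and by Theorem 3.4 it keeps the bound (1).

**Theorem 4.2** (Lyusternik-Graves for the quasi-Newton method). *Let the standing assumptions hold, and use a damped update. For every $\varepsilon>0$ there is $\alpha>0$, depending only on $\varepsilon,d,L,\kappa,a,K$, with the following property. Let $\pi_0=(p,x_0,W_0)$ and $\pi_0'=(p',x_0',W_0')$ lie within $\alpha$ of $\bar\pi$, and let $\{x_k\}$ be an infinite admissible sequence for $\pi_0$ with $x_1\in\mathbb B_\alpha(\bar x)$. Then some sequence $\{x_k'\}$ generated from $\pi_0'$ converges R-superlinearly to a solution of (9) for $p'$ and satisfies*

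$$\sup_{k\ge1}\|x_k-x_k'\|\le C\|p-p'\|+\varepsilon\big(\|x_0-x_0'\|+\|W_0-W_0'\|\big). \tag{19}$$

**Proof.** We may assume $\varepsilon\le1$ and prove (19) with $17\varepsilon$ in place of $\varepsilon$. We shall choose first $q$ and then $\alpha$ small, with $\alpha$ no larger than the number that Theorem 3.4 assigns to $q$. Put

$$\eta=\|p-p'\|,\qquad\rho=16\kappa L\eta+\varepsilon\big(\|x_0-x_0'\|+\|W_0-W_0'\|\big)\le C\alpha .$$

The case $\rho=0$ is trivial. Otherwise, let $M$ be the first index $k\ge1$ with $\|s_k\|\le\rho$. Write

$$\omega_k=[s_k],\qquad\delta_k=\|x_k-x_k'\|,\qquad b_k=\big\|\,\omega_k|W_k-W_k'|\,\big\|.$$

We construct $x_1',\dots,x_{M+1}'$ so that

$$\delta_k\le\rho\quad(k\ge1),\qquad b_k\le\frac{\rho}{16\kappa}\quad(k\ge0). \tag{20}$$

We have $\delta_0\le\rho/\varepsilon$ and $b_0\le4\alpha\rho/\varepsilon$, so (20) holds for $k=0$ when $\alpha$ is small.

As long as the first inequality in (20) holds, the steps already constructed satisfy

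$$\|s_0'\|\le2\alpha+\rho,\qquad\|s_j'\|\le3\|s_j\|\quad(1\le j<M),\qquad\|s_M'\|\le3\rho.$$

Their total length is at most $C\alpha$. By Lemma 3.2, the primed triples stay within $C\sqrt\alpha$ of $\bar\pi$.

Assume (20) up to an index $k\le M$. The set $G_{\pi_k'}(x_{k+1})$ contains

$$y_k=f(p',x_k')-f(p,x_k)-B_k'(x_k'-x_k)+(B_k'-B_k)s_k .$$

For small $\alpha$,

$$\|y_k\|\le L\eta+C\sqrt\alpha\,\delta_k+2L\|s_k\|(\eta+\delta_k)+b_k\le\frac{\rho}{4\kappa}.$$

By (14), $G_{\pi_k'}$ has a zero $x_{k+1}'$ with $\delta_{k+1}\le4\kappa\|y_k\|\le\rho$.

The damped update is $W_{k+1}=W_k+\Psi(W_k,J_k,e_k)$, where $e_k=\sigma_k/\omega_k$. Since $|e_k'|\le1$,

$$\omega_k|e_k-e_k'|\le|\sigma_k-\sigma_k'|+|\omega_k-\omega_k'|\le3(\delta_k+\delta_{k+1}).$$

Moreover, $|J_k-J_k'|\le C(\eta+\delta_k+\delta_{k+1})$ and $\omega_k\le1$. Lemma 3.1(iii) and (17) now give

$$b_{k+1}\le Cq\,(b_k+\eta+\delta_k+\delta_{k+1})\le4Cq\rho/\varepsilon .$$

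This is at most $\rho/(16\kappa)$ if $q$ was chosen small enough. Hence (20) holds up to $M+1$.

We now attach a convergent tail. Apply Theorem 3.4(b), with $q=\frac12$, to the initial triple $\pi_M'$ and the first iterate $x_{M+1}'$. It gives a superlinearly convergent continuation. For $k\ge M$,

$$\|x_k'-x_M'\|\le4\|s_M'\|\le12\rho,\qquad\|x_k-x_M\|\le4\|s_M\|\le4\rho.$$

Thus $\delta_k\le17\rho$ for all $k\ge1$. $\square$

The sequence just constructed is known to pass the test (13) only from the index $M$ on. In the strong case this distinction disappears, and we obtain a secant analogue of the sequential implicit function theorem of [10].

**Corollary 4.3.** *In the strong case with a damped update, the sequence in Theorem 3.4(c) is a Lipschitz function of $\pi_0$ near $\bar\pi$, with values in $l_\infty(X)$.*

**Proof.** For $\pi_0$ and $\pi_0'$ close to $\bar\pi$, the sequence given by Theorem 4.2 stays in $\mathbb B_\beta(\bar x)$. It is therefore the unique such sequence for $\pi_0'$, and (19) applies. $\square$

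## 5 Application to optimal control

Consider the problem

$$\text{minimize }\int_0^1\varphi(t,\zeta,u)\,dt\quad\text{subject to}\quad\dot\zeta=g(t,\zeta,u),\quad\zeta(0)=0,\quad u(t)\in U(t). \tag{21}$$

Here $\zeta(t)\in\mathbb R^n$, and $U$ is a measurable mapping with nonempty closed convex values in $\mathbb R^m$. Let $H=\varphi+\psi^{\mathsf T}g$, $x=(\zeta,u,\psi)$, $d=2n+m$ and $T=[0,1]$. If $\zeta$ and $\psi$ are Lipschitz with $\zeta(0)=0$ and $\psi(1)=0$, put

$$F(x)=\{(\dot\psi,\nu,-\dot\zeta)\mid\nu\in L^\infty,\ \nu(t)\in N_{U(t)}(u(t))\text{ a.e.}\},$$

where $N$ denotes the normal cone. Otherwise put $F(x)=\emptyset$. The optimality system is

$$\nabla H(x)+F(x)\ni0. \tag{22}$$

Let $\bar x\in X$ be any solution of (22). We assume that $\varphi$ and $g$ are measurable in $t$. We also assume that they and their first two derivatives in $(\zeta,u)$ are bounded and Lipschitz on a ball of fixed radius around $(\bar\zeta(t),\bar u(t))$, uniformly in $t$.

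We take $f(p,x)=\nabla H(x)-p$ with $p\in X$ and $\bar p=0$. Any group of coordinates may serve as $z$. For $z=(\zeta,u)$, the iteration is sequential quadratic programming with a pointwise secant approximation of the Hessian of the Hamiltonian.

In [2], the components $\zeta$ and $\psi$ carry the $W^{1,\infty}$ norm. This gives the same notion of metric regularity. Indeed, for two points $(x,y)$ and $(x',y')$ of the graph near $(\bar x,0)$, the differences of $\dot\zeta$ and of $\dot\psi$ are bounded by $\|y-y'\|+L\|x-x'\|$.

**Theorem 5.1** (the optimality system). *The following are equivalent:*

*(i) $\nabla H+F$ is metrically regular at $\bar x$ for $0$;*

*(ii) the linearization (10) is pointwise regular at $\bar x$ for $0$;*

*(iii) for the damped Broyden update, the conclusion of Theorem 4.2 holds for some positive $K,C,\varepsilon,\alpha$.*

*In particular, Theorems 3.4 and 4.2 apply under (i). If $\nabla H+F$ is strongly regular, we are in the strong case.*

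**Proof.** We parameterize the graph of $F$ by the projection $\Pi$ onto the control set, as for normal maps [19]. For $w=(w^1,w^2,w^3)\in X$, put

$$Q(w)(t)=\big(0,\Pi_{U(t)}(w^2(t)),0\big),\qquad (Vw)(t)=\Big(-\int_0^tw^3,\ 0,\ -\int_t^1w^1\Big).$$

Then

$$\operatorname{gph}F=\{(Q(w)+Vw,\ w-Q(w))\mid w\in X\}. \tag{23}$$

The parameter of a point $(x,y)$ of this graph is $w=y+(0,u,0)$. In particular, the graph is closed.

The graph of $G$ thus consists of the pairs $(Q(w)+Vw,\Phi(w))$, where

$$\Phi(w)=\nabla H(\bar x)-A\bar x+w+(A-I)Q(w)+AVw. \tag{24}$$

The parameter of $(x,y)\in\operatorname{gph}G$ is

$$w=y-\nabla H(\bar x)-A(x-\bar x)+(0,u,0). \tag{25}$$

Let $\bar w$ correspond to $(\bar x,0)$. The operator (24) has the form (4) with $\mathcal K=AV$. The transpose $\mathcal K^{\mathsf T}$ maps $L^1$ boundedly into $W^{1,1}$, so it is compact in $L^1$.

Assume (i). Metric regularity and strong regularity are preserved by linearization [9, Sections 5E and 5F]. Hence $G$ is metrically regular, and (25) shows that (C) holds. By Theorem 2.2, (P) holds as well. Let $(x,y)\in\operatorname{gph}G$ be near $(\bar x,0)$, with parameter $w$, and let $y'$ be near $0$. Lemma 2.3 gives $s$ with

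$$\Phi(w+s)=y',\qquad|s|\le C_1[y'-y],$$

where $C_1$ is a constant. The point $x'=Q(w+s)+V(w+s)$ lies in $G^{-1}(y')$ and satisfies $|x'-x|\le[s]$. By (2), $[x'-x]\le9C_1[y'-y]$. This proves (ii). The constants depend only on $L$ and the metric regularity constants of $G$.

Theorem 4.2 shows that (ii) implies (iii).

Assume (iii), and let $x$ solve (9) for $p$, with $(p,x)$ near $(0,\bar x)$. The constant sequence with terms $x$ is admissible for $(p,x,\bar W)$. Apply (19) with $\pi_0'=(p',x,\bar W)$ and pass to the limit. We obtain a solution $x'$ for $p'$ with $\|x'-x\|\le C\|p'-p\|$, which is (i). $\square$

We turn to the Euler scheme with step $h=1/N$. Identify functions on $\{0,\dots,N-1\}$, taken with equal weights, with step functions on the cells $[ih,(i+1)h)$. Define $F_N$ by (23), with $w$ a step function and $V$ replaced by

$$(V_Nw)(i)=\Big(-h\sum_{j<i}w^3(j),\ 0,\ -h\sum_{j>i}w^1(j)\Big).$$

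For an autonomous problem, the inclusion $\nabla H(x)+F_N(x)\ni0$ reads

$$\zeta(i)=h\sum_{j<i}g(\zeta(j),u(j)),\qquad\psi(i)=h\sum_{j>i}\nabla_\zeta H(x(j)),\qquad0\in\nabla_uH(x(i))+N_U(u(i)).$$

This is the optimality system of the Euler discretization of (21), and (12) becomes a block update with one block per cell.

**Theorem 5.2** (mesh independence). *Suppose that $\varphi$, $g$ and $U$ do not depend on $t$, that $\bar u$ is continuous, and that $\nabla H+F$ is metrically regular at $\bar x$ for $0$. Then there are step functions $\bar x_N\to\bar x$ and $\bar p_N\to0$ such that, for all large $N$, the inclusion*

$$\nabla H(x)-p+F_N(x)\ni0$$

*satisfies the standing assumptions at $(\bar p_N,\bar x_N)$ with $L,\kappa,a$ independent of $N$. If $\nabla H+F$ is strongly regular, these inclusions are in the strong case.*

*Consequently, Theorems 3.4 and 4.2 apply to the Euler system, which corresponds to $p=0$, on all sufficiently fine meshes. The radii of the neighborhoods and the bound (1) do not depend on $N$.*

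**Proof.** The functions $\bar w$ and $A$ are continuous. Put $\bar w_N(i)=\bar w(ih)$ and

$$\bar x_N=Q(\bar w_N)+V_N\bar w_N,\qquad\bar p_N=\nabla H(\bar x_N)+\bar w_N-Q(\bar w_N),\qquad A_N=\nabla^2H(\bar x_N).$$

Then $\bar x_N$ solves the discrete inclusion for $\bar p_N$. Also $\bar w_N\to\bar w$, $\bar x_N\to\bar x$, $\bar p_N\to0$ and $A_N\to A$ uniformly. Up to an additive constant, the discrete counterpart of (24) is

$$\Phi_N(w)=w+(A_N-I)Q(w)+A_NV_Nw .$$

By the proof of Theorem 5.1, it suffices to verify (C) and (P) for $\Phi_N$ at $\bar w_N$ with uniform constants.

Let $w$ near $\bar w$ and $v$ near $0$ be step functions. Property (C) for $\Phi$ gives $s\in X$ with $\|s\|\le\kappa_0\|v\|$ and

$$s+(A-I)\big(Q(w+s)-Q(w)\big)+AVs=v. \tag{26}$$

The function $s$ need not be a step function, and averaging it would destroy the nonlinear equation (26). We sample it instead. Choose independent, uniformly distributed points $\tau_i$ in the cells, and put $s_N(i)=s(\tau_i)$.

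The vectors $Z_i=\int_0^{ih}(s_N-s)$ are partial sums of independent centered vectors, each with second moment at most $h^2\|s\|^2$. By Kolmogorov's inequality,

$$\max_i|Z_i|\le2\sqrt h\,\|s\|$$

with probability at least $3/4$. Fix such a sample for which (26) and $|s|\le\|s\|$ hold at every $\tau_i$. Then

$$|(V_Ns_N)(i)-(Vs)(\tau_i)|\le8\sqrt h\,\|s\|.$$

Evaluating (26) at the points $\tau_i$, we obtain

$$\|\Phi_N(w+s_N)-\Phi_N(w)-v\|\le\eta_N\|s\|,\qquad\eta_N=2\|A_N-A\|+8L\sqrt h\to0 .$$

For large $N$, a correction of norm at most $\kappa_0\|v\|$ therefore halves the residual. Repeating the correction and summing a geometric series proves (C) for $\Phi_N$, with constant $2\kappa_0$ and a smaller radius independent of $N$.

For (P), choose in each cell a time at which (P) holds for $\Phi$. The pointwise parts of $\Phi$ and $\Phi_N$ differ there by a function with Lipschitz constant at most $\|A_N-A\|$. The same halving argument applies.

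In the strongly regular case, (25) gives $\|s\|\le C_2\|\Phi(w+s)-\Phi(w)\|$ for $w$ and $w+s$ in a fixed neighborhood of $\bar w$. For step functions, the increments of $\Phi$ and $\Phi_N$ differ by at most $\eta_N\|s\|$. Hence $\Phi_N$ is injective on that neighborhood for large $N$. $\square$

The last theorem shows that $\sqrt{\ln k}$ in (1) cannot be replaced by a function of faster growth.

**Theorem 5.3** (sharpness). *There are absolute constants $c,C>0$ with the following property. For every $\delta\in(0,\frac14]$ there is a problem (21), convex in the control, with $n=1$, $m=3$ and a time-dependent control set, whose optimal solution corresponds to $\bar x=0$. Its optimality mapping is strongly regular there, with constants independent of $\delta$. The classical Broyden update, applied to a $2\times2$ block with $\|W_0-\bar W\|=\delta$, generates a sequence $x_k\to0$ such that*

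$$\sup_k\|x_k\|\le C\delta,\qquad\|x_k\|\ge\delta\Big(\frac{c\delta}{\sqrt{\ln k}}\Big)^k\quad\text{for all }k\ge2 .$$

For small $\delta$, this is the locally unique sequence of Theorem 3.4(c).

**Proof.** *The problem.* Write $u=(z,u^3)$ with $z=(u^1,u^2)$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Below we choose functions $\gamma_t:\mathbb R^2\to\mathbb R$ such that $\gamma_t(0)=0$, $\nabla\gamma_t(0)=0$, and $\nabla\gamma_t-I$ is $\frac12$-Lipschitz. Let $\gamma_t^*$ be the convex conjugate, and consider

$$\text{minimize }\int_0^1(u^3+\zeta u^1)\,dt\quad\text{subject to}\quad\dot\zeta=u^1,\quad\zeta(0)=0,\quad u^3\ge\gamma_t^*(z).$$

The cost equals $\int u^3+\frac12\zeta(1)^2$, so the problem is convex and the zero control is optimal. Since $H=u^3+(\zeta+\psi)u^1$ is quadratic, $G=\nabla H+F$.

Let $y=(y^1,(y',y''),y^3)$, with $y'$ valued in $\mathbb R^2$ and $\|y\|\le\frac12$. The inclusion $y\in G(x)$ forces

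$$\zeta+\psi=\xi-\int_t^1(y^1-y^3),\qquad z=\nabla\gamma_t\Big(\frac{y'-(\zeta+\psi)e_1}{1-y''}\Big),\qquad u^3=\gamma_t^*(z), \tag{27}$$

where the number $\xi=\zeta(1)$ satisfies

$$\xi=\int_0^1(u^1-y^3). \tag{28}$$

Conversely, a solution of these equations determines $x\in G^{-1}(y)$ by integration. Through (27), the right side of (28) is a nonincreasing Lipschitz function of $\xi$. Hence $G^{-1}$ is single-valued and Lipschitz on $\mathbb B_{1/2}(0)$, with an absolute constant.

We approximate the block $\nabla_{zz}^2H=0$. Then $J_k=0$, and (11) says that $x_{k+1}=G^{-1}(y)$, where $y'=-W_k\sigma_k$ and the other components of $y$ vanish.

*The first components.* Let $T_j=(\frac1{j+1},\frac1j]$, of length $\mu_j=\frac1{j(j+1)}$, and let $\ell_j=\lceil\log_2(1/\mu_j)\rceil$. Divide the nonnegative integers into consecutive intervals $I_1,I_2,\dots$, where $I_j$ has $\ell_j$ elements.

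Fix a smooth function $\chi$ on $\mathbb R^2$, supported in $\mathbb B_{1/2}(0)$, with $\nabla\chi(0)=e_2$. Choose $\theta\in(0,\frac14]$ with $20\theta\sup|\nabla^2\chi|\le\frac12$. Starting from $v_0\equiv\delta$, define for $k\in I_j$

$$\epsilon_k=\pm\frac{\theta\delta}{\sqrt{\ell_j}},\qquad\rho_k=\epsilon_kv_k1_{T_j},\qquad v_{k+1}=\rho_k-\frac12\int_0^1\rho_k . \tag{29}$$

The signs are chosen below. Each $v_k$ is constant on every $T_i$ and nowhere zero.

For $k\in I_j$, let $m_k$ be the value of $|v_k|$ on $T_j$. Then

$$|v_{k+1}|=\Big(1-\frac{\mu_j}2\Big)|\epsilon_k|m_k\ \text{ on }T_j,\qquad|v_{k+1}|=\frac{\mu_j}2|\epsilon_k|m_k\ \text{ elsewhere}. \tag{30}$$

We have $|v_k|\ge\frac12\mu_jm_k$ everywhere. This follows from (30) if $k-1\in I_j$, and otherwise $m_k$ is the minimum of $|v_k|$. Consequently,

$$|v_{k+1}|\le|\epsilon_k||v_k|\le\tfrac14|v_k|. \tag{31}$$

Now $\mu_i\ge2^{-\ell_i}$ and $\sum_{i<j}\ell_i\le k$. Also $j\le k+1$, so $\ell_j\le9\ln k$ for $k\ge2$. Thus (30) gives

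$$m_k\ge\delta\,2^{-k}\prod_{i<j}\mu_i\prod_{i<k}|\epsilon_i|\ge\delta\Big(\frac{\theta\delta}{12\sqrt{\ln k}}\Big)^k. \tag{32}$$

*The second components and the matrices.* Let $W_k=e_1b_k^{\mathsf T}$ with $b_0=\delta e_2$. For $k\in I_j$, choose the sign in (29) so that $\epsilon_kb_k^1\ge0$ on $T_j$. Define $\sigma_k$ and $b_{k+1}$ by

$$\sigma_k^1=v_{k+1}-v_k,\qquad\langle b_k,\sigma_k\rangle=-\rho_k,\qquad b_{k+1}=b_k+\frac{\rho_k\sigma_k}{|\sigma_k|^2}. \tag{33}$$

The last formula is Broyden's update. We check inductively that $|b_k^2|\ge\delta/2$, so that the middle equation determines $\sigma_k^2$.

On $T_j$, the vector $b_k$ changes only when $k\in I_j$. By (31), $|\rho_k|/|\sigma_k|\le2|\epsilon_k|$, and the increment of $b_k^1$ has the sign of $-\epsilon_k$. Hence $|b_k^1|\le2\theta\delta$ throughout. Moreover,

$$|b_{k+1}|^2=|b_k|^2-\rho_k^2/|\sigma_k|^2,$$

so $|b_k|^2\ge\delta^2(1-4\theta^2)$. These two bounds give $|b_k^2|\ge\delta/2$. It then follows from (33) that $|\sigma_k^2|\le10\theta|v_k|$.

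Set $z_k=-\sum_{i\ge k}\sigma_i$. Then $z_k=(v_k,\tilde v_k)$ with $|\tilde v_k|\le20\theta|v_k|$.

*The control set.* For $\eta\in\mathbb R^2$, put

$$\gamma_t(\eta)=\frac12|\eta|^2+\sum_{k\ge1}v_k(t)\tilde v_k(t)\,\chi\Big(\frac{\eta}{v_k(t)}-e_1\Big).$$

By (31), the terms of the sum have disjoint supports, and each has Hessian of norm at most $\frac12$. So $\gamma_t$ has the required properties. Furthermore,

$$\nabla\gamma_t(v_k(t)e_1)=z_k(t),\qquad k\ge1 .$$

Let $x_0$ have $z$-component $z_0$ and all other components zero. Let $x_{k+1}=G^{-1}(y)$, where $y'=\rho_ke_1$ and the other components of $y$ vanish. By (29), the number $\xi=\frac12\int\rho_k$ solves (27) and (28). Hence the $z$-component of $x_{k+1}$ is $z_{k+1}$. By (33), $\rho_ke_1=-W_k\sigma_k$, so $\{x_k\}$ is generated by (11) and (12).

The upper bound and the convergence to zero follow from (31) and the Lipschitz continuity of $G^{-1}$. The lower bound follows from $\|x_k\|\ge m_k$ and (32). $\square$

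The lower bound concerns Broyden's update and a control set that is neither polyhedral nor constant. We do not know whether (1) can be improved for a fixed polyhedral set or for the symmetric updates. We have also not settled the closing question of [2], whether metric regularity of (22) forces strong regularity in standard problems. The estimate (1) holds whatever the answer is.
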